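# Masked Fine-tuning in Approximate Unlearning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning on the remaining data is a common way to approximate machine unlearning. Ding et al. (2025) analyze it in overparameterized linear regression, and their main theorem gives the exact losses when part of the pretrained model is masked first. We derive these losses in a few lines from one observation: restoring the deleted weights would repair the masked model, and fine-tuning restores their projection onto the span of the fine-tuning data. The proof never computes the pretrained model and inverts no matrix. It also covers the case of discarded overlapping features, which the original states without proof. The statement needs one correction: three formulas must be evaluated at the pretrained model instead of an arbitrary true parameter, and we show that they are otherwise false. The same argument gives the two companion theorems on naive fine-tuning.

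## 1 Introduction

Machine unlearning asks for a model that behaves as though some of its training samples had never been used. Retraining achieves this at a high cost, so one often fine-tunes the existing model on the remaining samples instead.

Ding et al. (2025) study this procedure in a linear model. Their Theorems 3.2 and 3.4 show that naive fine-tuning forgets nothing. Their main result, Theorem 4.1, gives the losses when some weights are set to zero before fine-tuning. Their proofs develop three auxiliary corollaries on block projection matrices and minimum-norm solutions, express each model through the true parameter, and then carry out twelve separate loss calculations. We ask:

*Can the losses be read directly from the weights that the mask deletes?*

They can. Our contributions are the following.

- **A Short Proof of the Masking Theorem.** The error after masked fine-tuning is the component of the deleted weights orthogonal to the fine-tuning data. All six losses in the theorem follow from this fact (Section 4). The complete argument consists of Lemma B.1 and Appendix B.3.
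- **The Same Proof for Naive Fine-Tuning.** Naive fine-tuning deletes nothing, and retraining deletes everything. Both companion theorems therefore follow from the same lemma (Section 3).
- **The Exact Scope of the Published Formulas.** With overlapping features, three of the published formulas are false for a general true parameter. We prove them **1)** for all data, once the true parameter is taken to be the minimum-norm one, and **2)** for every true parameter, with the initialization that the original proof substitutes for the masked model. Section 5 shows that some such qualification is unavoidable. Every other assertion of the three theorems is proved as published.

### 1.1 Related Work

**Machine Unlearning Methods.** The problem goes back to Cao and Yang (2015), and fine-tuning is a standard baseline (Golatkar et al., 2020). Liu et al. (2023) mask parameters selected by Fisher information before fine-tuning, while Fan et al. (2024) use gradient saliency to select the weights to update. The feature model, the masks and the form of the loss formulas studied here are due to Ding et al. (2025).

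**Machine Unlearning Theory.** The simplest explanation we know for the failure of naive fine-tuning is that of Block et al. (2025): an interpolating model already minimizes the remaining loss, so it does not move. We use this observation and claim no improvement on it. It does not determine the result when a mask destroys the fit to the remaining data.

Our only tool is the classical fact that fitting consistent linear equations by the smallest change projects the error. This is the step of the Kaczmarz method and its block version (Kaczmarz, 1937; Elfving, 1980). Evron et al. (2022) use it for continual learning, measuring the error from the minimum-norm joint solution. Versions also appear in Yang et al. (2024) and in Ding et al. (2025), and we reprove it in Lemma B.1. Our simplification is to apply it to the deleted weights, which removes the projection algebra that follows it in the original proof. We know of no other proof of the masking theorem. The fact behind our correction, that masks and projections need not commute, is also noted by Das and Roy (2026) for a different unlearning method.

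**Notations.** Samples are the columns of a data matrix. A dataset $D_m$ has size $n_m$, data matrix $X_m$ and label vector $y_m$. The orthogonal projection onto the column space of $X_m$ is $P_m$. For the full dataset we omit the subscript. We write $\|\cdot\|$ for the Euclidean norm and

$$\|v\|_m^2:=\frac1{n_m}\|X_m^\top v\|^2=\|v\|^2_{X_mX_m^\top/n_m}.$$

A vector $w$ *fits* $D_m$ if $X_m^\top w=y_m$. Data matrices may have any rank.

## 2 Unlearning in the Linear Model

The training set $D$ has data matrix $X\in\mathbb R^{d\times n}$ and labels $y=X^\top w_*$, where $w_*$ is the true parameter. It is split into a nonempty remaining set $D_r$ and a nonempty forgetting set $D_f$. Fine-tuning uses any subset $D_t\subseteq D_r$.

**Learning Procedure.** Training on $D_s\subseteq D$ from an initial point $v$ returns

$$T_{D_s}(v):=\operatorname*{argmin}_w\|w-v\|\quad\text{s.t.}\quad X_s^\top w=y_s .$$

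The pretrained, fine-tuned and golden (retrained) models are

$$w_o=T_D(0),\qquad w_t=T_{D_t}(w_o),\qquad w_g=T_{D_r}(0).$$

Put $L(w,D_m)=\frac1{n_m}\|X_m^\top w-y_m\|^2$. The remaining loss (RL) is $L(w,D_r)$, and the unlearning loss (UL) is $L(w,D_f)$.

We treat the two feature assumptions of Ding et al. together.

**Assumption 2.1.** The coordinates form three blocks, of sizes $d_r$, $d_{lap}$ and $d_f$, in which

$$X_r^\top=[R^\top,\ L_1^\top,\ 0],\qquad X_f^\top=[0,\ L_2^\top,\ F^\top].$$

The middle block holds the *overlapping features*. The features are *distinct* when $d_{lap}=0$.

For any vector $u$, write $u=u^r+u^{lap}+u^f$, where each term keeps one block and is zero elsewhere. Since $D_t\subseteq D_r$, the assumption gives

$$X_f^\top u^r=0,\qquad X_r^\top u^f=0,\qquad P_ru^f=P_tu^f=0. \tag{1}$$

## 3 Naive Fine-Tuning Does Not Move the Model

The following statement contains Theorems 3.2 and 3.4 of Ding et al.

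**Theorem 3.1.** *Under Assumption 2.1:*

- *RL: $L(w_t,D_r)=0$; UL: $L(w_t,D_f)=0$.*
- *RL: $L(w_g,D_r)=0$; UL: $L(w_g,D_f)=\|P_rw_*^r+P_rw_*^{lap}-(w_*^f+w_*^{lap})\|_f^2$.*

*With distinct features, the last loss equals $\|w_*^f\|_f^2$.*

The first item needs no feature assumption: $w_o$ already fits $D_t$, so $w_t=w_o$. Appendix B.2 contains the proof.

## 4 The Deleted Weights Determine the Losses After Masking

There are two ways to mask the pretrained model before fine-tuning.

- **Option A** (keep the overlap): delete $w_o^f$ and set $\hat w_t=T_{D_t}(w_o^r+w_o^{lap})$.
- **Option B** (discard the overlap): delete $w_o^{lap}+w_o^f$ and set $\hat w_t'=T_{D_t}(w_o^r)$.

With distinct features the options coincide. With overlapping features, the published losses are the values at $u=w_*$ of

$$
\begin{aligned}
A_f(u)&:=\|Pu^r+Pu^{lap}-(u^f+u^{lap})\|_f^2,\\
B_r(u)&:=\|(I-P_t)u^{lap}\|_r^2,\\
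B_f(u)&:=\|Pu^r+P_tu^{lap}-(u^f+u^{lap})\|_f^2 .
\end{aligned}\tag{2}
$$

**Theorem 4.1.** *Under Assumption 2.1, the following hold for every $w_*$ and every $D_t\subseteq D_r$.*

1. ***Distinct features.*** *RL: $L(\hat w_t,D_r)=0$; UL: $L(\hat w_t,D_f)=\|w_*^f\|_f^2$.*
2. ***Overlapping features.***
   - ***Option A.*** *RL: $L(\hat w_t,D_r)=0$; UL: $L(\hat w_t,D_f)=A_f(w_o)$.*
   - ***Option B.*** *RL: $L(\hat w_t',D_r)=B_r(w_o)$; UL: $L(\hat w_t',D_f)=B_f(w_o)$.*

If the mask deletes $z$, fine-tuning adds back $P_tz$, so the result falls short of $w_o$ by $z-P_tz$. Each loss is the squared size of this vector on the relevant data. Appendix B.3 contains the proof.

In an overparameterized model the labels do not determine $w_*$. Replacing $w_*$ by the minimum-norm choice $w_o$ changes no label, trained model or loss. With this choice, Theorem 4.1 is exactly the published theorem. The published formulas also hold in two broader settings.

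**Corollary 4.2.** *Part 2 of Theorem 4.1 holds with $A_f(w_*)$, $B_r(w_*)$ and $B_f(w_*)$ on the right-hand sides in each of the following cases.*

- *(a) $X^\top w_*^{lap}=X^\top w_o^{lap}$.*
- *(b) $w_*$ is arbitrary, and fine-tuning starts instead from $P(w_*^r+w_*^{lap})$ in Option A and from $Pw_*^r$ in Option B.*

For Option A, case (b) is what the calculation in Appendix C.4 of Ding et al. establishes: it substitutes $P(w_*^r+w_*^{lap})$ for the masked model. That appendix does not treat Option B. We prove the corollary in Appendix B.4.

## 5 Rethinking the Role of the True Parameter

The substitution just described interchanges the mask and the projection $P$. This section, on which the preceding results do not depend, shows that the interchange can alter the losses.

### 5.1 The Published Formulas Can Fail

Let $(d_r,d_{lap},d_f)=(2,1,1)$ and

$$x_1=(1,0,1,0),\quad x_2=(0,1,1,0),\quad x_3=(0,0,1,1),\qquad w_*=(0,0,4,0).$$

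Let $D_r$ consist of samples 1 and 2, $D_f$ of sample 3, and $D_t$ of sample 1. All labels equal $4$. The vector $x_1+x_2+x_3=(1,1,3,1)$ fits the data and lies in their span, so it is $w_o$.

Option A gives $\hat w_t=(1,1,3,0)$. Option B gives $\hat w_t'=(1,1,0,0)+\frac32x_1=(\frac52,1,\frac32,0)$. The published values follow from $w_*^r=w_*^f=0$ and $(I-P_t)w_*^{lap}=(-2,0,2,0)$.

| | Option A, UL | Option B, RL | Option B, UL |
|---|---|---|---|
| Actual loss | $1$ | $9/8$ | $25/4$ |
| Formula (2) at $w_*$ | $0$ | $2$ | $4$ |

Appending zero coordinates makes $d$ arbitrarily large without changing the table.

### 5.2 They Hold Whenever the Labels Determine Them

**Proposition 5.1.** *Fix data matrices $X_r$, $X_f$ and $X_t$ as in Section 2, and let $q$ be one of the three functions in (2).*

- *If $q(w_*)$ depends on $w_*$ only through the labels $X^\top w_*$, then it equals the corresponding loss for every $w_*$.*
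- *Otherwise, it differs from that loss for Lebesgue-almost every $w_*$.*

*The second alternative holds for $q=A_f$ whenever $R$ and $F$ have full column rank and $L_2\ne0$.*

Thus Theorem 4.1 yields each published formula for all data matrices on which that formula is an identity in $w_*$, and it gives the correct value on all others. Appendix B.5 contains the proof.

## 6 Conclusion

The losses of naive fine-tuning, masked fine-tuning and retraining all come from projecting one vector, the weights deleted before training. Working with this vector shortens the analysis of Ding et al., supplies a proof for Option B, and identifies the parameter at which the formulas for overlapping features must be evaluated.

## A Discussion

The proof of Theorem 4.1 uses only that $w_o$ fits $D$. The theorem therefore holds for any interpolating pretrained model, whether or not it has minimum norm. Lemma B.1 also gives the losses for any other mask, without Assumption 2.1. Our correction concerns the three formulas in (2) and has no bearing on the neural network experiments of Ding et al.

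## B Proofs

### B.1 A useful property

**Lemma B.1.** *Let $D_s\subseteq D$, and suppose that $v+z$ fits $D$. Then $T_{D_s}(v)=v+P_sz$, and*

$$L(T_{D_s}(v),D_m)=\|z-P_sz\|_m^2\qquad\text{for } m\in\{r,f\}.$$

*Proof.* A vector $v+h$ fits $D_s$ exactly when $X_s^\top(h-z)=0$, that is, when $P_sh=P_sz$. By Pythagoras, the unique shortest such $h$ is $P_sz$. Since $y_m=X_m^\top(v+z)$, the residual on $D_m$ is $X_m^\top(P_sz-z)$. ∎

### B.2 Proof of Theorem 3.1

The model $w_o$ fits $D\supseteq D_t$, so $w_t=w_o$ and both of its losses vanish.

The golden model fits $D_r$ by definition. Lemma B.1 with $v=0$ and $z=w_*$ gives $L(w_g,D_f)=\|P_rw_*-w_*\|_f^2$. By (1), the terms $P_rw_*^f$ and $w_*^r$ can be dropped, which leaves the stated formula. With distinct features, $w_*^{lap}=0$ and $X_f^\top X_r=0$. Hence $X_f^\top P_r=0$, and the loss is $\|w_*^f\|_f^2$. ∎

### B.3 Proof of Theorem 4.1

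Put $u=w_o$. The deleted vector is $z=u^f$ in Option A and $z=u^{lap}+u^f$ in Option B. Adding $z$ to the masked model gives $w_o$, which fits $D$. By Lemma B.1, the losses are therefore $\|z-P_tz\|_r^2$ and $\|z-P_tz\|_f^2$. Since $P_tu^f=0$,

$$
z-P_tz=\begin{cases}u^f&\text{in Option A},\\ (I-P_t)u^{lap}+u^f&\text{in Option B}.\end{cases}\tag{3}
$$

**RL.** Since $X_r^\top u^f=0$, the remaining losses are $0$ and $B_r(u)$.

**UL.** Since $X_f^\top P=X_f^\top$ and $X_f^\top u^r=0$, we may replace $P$ by $I$ and then drop $u^r$ in $A_f(u)$ and $B_f(u)$. What is left inside the norms is, up to sign, the two vectors in (3). This proves part 2.

With distinct features, $X_f^\top u^f=y_f=X_f^\top w_*^f$, so Option A gives part 1. ∎

### B.4 Proof of Corollary 4.2

Take $u=w_*$ and define $z$ from $u$ as in Appendix B.3. That proof applies unchanged once we check that the initial point plus $z$ fits $D$.

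In case (a),

$$X_f^\top w_*^f=y_f-X_f^\top w_*^{lap}=y_f-X_f^\top w_o^{lap}=X_f^\top w_o^f,$$

and $X_r^\top w_*^f=0=X_r^\top w_o^f$. Together with the hypothesis, this shows that $z$ makes the same predictions on $D$ as the deleted vector. Adding it to the masked model therefore restores the fit.

In case (b), the initial point is $P(w_*-z)$. Since $X^\top P=X^\top$, we have $X^\top\big(P(w_*-z)+z\big)=X^\top w_*=y$. ∎

### B.5 Proof of Proposition 5.1

Lemma B.1 with $v=0$ and $z=w_*$ gives $w_o=Pw_*$. By Theorem 4.1, the actual loss is $q(Pw_*)$.

The vectors $w_*$ and $Pw_*$ produce the same labels, which proves the first alternative. Now suppose that $q(w_*)$ is not determined by the labels. Since the actual loss is determined by them, $q(w_*)-q(Pw_*)$ is a nonzero polynomial in $w_*$. Its zero set has measure zero, which proves the second alternative.

For the last claim, choose $b$ with $L_2^\top b\neq0$. The maps $R^\top$ and $F^\top$ are onto, so there are $a$ and $c$ with $R^\top a=-L_1^\top b$ and $F^\top c=-L_2^\top b$. The vector $k=(a,b,c)$ then produces the same labels as $0$. However, the simplification of $A_f$ in Appendix B.3 holds for every vector and gives

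$$A_f(k)=\|k^f\|_f^2=\frac1{n_f}\|L_2^\top b\|^2>0=A_f(0).$$

Hence $A_f$ is not determined by the labels. ∎
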